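\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=0.8in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\bbT}{\mathbb T}
\newcommand{\bbK}{\mathbb K}
\newcommand{\bfC}{\mathbf C}
\newcommand{\bx}{\mathbf x}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\ett}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

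\begin{document}

\title{Drift-Controlled Controller--Stopper Games with a Hidden Type:\\ Existence and Failure of Approximate Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-horizon, nonzero-sum controller--stopper games in which the controller has a private type and the stopper sees only the state. The state is a path-dependent diffusion with controlled drift and uncontrolled, uniformly elliptic volatility, and all coefficients are bounded. If the volatility depends on the type through a countably valued function, then an $\eps$-Nash equilibrium exists for every $\eps>0$, with a non-randomized feedback stopping rule. The drift and the rewards may depend measurably on a continuum of types.

The condition on the volatility cannot be dropped. We construct a scalar Markovian game with smooth coefficients, and with a type uniformly distributed on a compact four-dimensional manifold, that has no $\eps$-Nash equilibrium for small $\eps$, even in randomized strategies. Its volatility is an arbitrarily small smooth perturbation of a constant.
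\end{abstract}

\section{Introduction}
In many controller--stopper games the stopper watches the state in order to find out whom she is facing. An account holder looks for a fraudster, and an employer decides whether to dismiss a manager of unknown ability. The controller knows his type $\vartheta$ and steers a path-dependent stochastic differential equation (SDE),
\begin{align}\label{eq:sde}
X^u_t=x_0+\int_0^t a(s,X^u,\vartheta,u_s)\,ds+\int_0^t\sigma(s,X^u,\vartheta)\,dW_s,\qquad t\in[0,T].
\end{align}
The stopper sees neither $\vartheta$ nor $u$, and ends the game at a time $\tau$ determined by the path of $X^u$. The controller maximizes $J^C$ and the stopper maximizes $J^S$, where
\begin{align}\label{eq:J}
J^i(u,\tau):=\E\Big[\psi^i(\tau,X^u,\vartheta)+\int_0^\tau f^i(s,X^u,\vartheta,u_s)\,ds\Big],\qquad i=C,S.
\end{align}
A pair $(u,\tau)$ is an \emph{$\eps$-Nash equilibrium} if neither player can gain more than $\eps$ by deviating alone.

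Without a hidden type, the zero-sum game is well understood \cite{KS,KZ,NZ}. Perninge \cite{P} recently showed that it has an optimal feedback stopping rule, also for controlled and degenerate volatility. He deduced that the nonzero-sum game has $\eps$-Nash equilibria for every $\eps>0$ \cite[Proposition 5.1]{P}. In his equilibria the stopper uses the first-contact rule of her zero-sum game, which is computed without reference to the controller's behavior. With a hidden type this decoupling is lost, since the meaning of an observed path depends on what each type does. Equilibria have been constructed in particular one-dimensional models with two types \cite{ELO,EMO,BL}, and in the related reputation games of \cite{FS}. We know of no general existence theorem for \eqref{eq:sde}--\eqref{eq:J}.

We show that the answer depends on how the type enters the volatility. Assume that the coefficients are bounded, that $a$ and $\sigma$ are Lipschitz in the path, and that $\sigma$ is uniformly elliptic. The full conditions are in Assumption~\ref{ass}.
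\begin{itemize}
\item If $\sigma$ depends on $\vartheta$ only through a countably valued function, then $\eps$-Nash equilibria exist for every $\eps>0$ (Theorem~\ref{thm:ex}). This covers countably many types, and also arbitrary type spaces when $\sigma$ does not depend on the type. No Markov, monotonicity or convexity assumption is needed.
\item Without this condition they may fail to exist, even when the state is scalar, the coefficients are Markovian and smooth, and both players may randomize (Theorem~\ref{thm:nonex}).
\end{itemize}
Theorem~\ref{thm:ex} does not cover the controlled or degenerate volatility allowed in \cite{P}. It also does not give exact equilibria, which \cite{ELO,EMO,BL} obtain in their models.

The existence proof develops a suggestion made at the end of \cite{P}, that equilibria be described by a single control problem with incentive constraints. As in \cite{San}, we run continuation values forward as state variables, and we add the stopper's likelihoods to the state. On a finite tree a fixed point theorem solves this problem, but it gives no regularity of the strategies. We therefore transfer only the \emph{value} of the problem to Brownian motion. For this we combine mollification, as in \cite{Kry}, with Lindeberg's method and with convexity in the continuation values.

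The closest predecessors of the counterexample are static Bayesian games. These have equilibria under the absolute continuity condition of \cite{MW}, but not in general \cite{Sim,Hel}. Simon and Tomkowicz found games on Cantor sets without ex ante $\eps$-equilibria, with three players \cite{ST1} and then with two \cite{ST2}. From them we take the idea of forcing a Boolean recursion along a non-amenable semigroup. The argument of \cite{ST1} uses the independence of the branches of a shift space. Our types lie on a smooth torus, and we use a spectral gap in place of independence, together with the noise sensitivity of iterated majority (cf.\ \cite{BKS}). Static games with finitely many actions and nested information always have equilibria \cite{JLS}. In our example the information is nested at every instant, since the controller knows everything the stopper has seen. The obstruction comes from public noise that decides, after he has acted, which function of his type she will learn.

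\medskip
\textbf{Outline} Section~\ref{sec:prel} fixes the setting and passes to a reference measure. Section~\ref{sec:main} states both theorems and reduces the first to Proposition~\ref{prop:fin}, which is proved in Section~\ref{sec:proof}. The counterexample is constructed in Section~\ref{sec:counter}.

\section{Preliminaries}\label{sec:prel}
\subsection{Probabilistic setup}
The type space $(\Theta,\pi)$ is a standard Borel probability space and the control set $U$ is a compact metric space. We work on a complete probability space carrying four independent objects: a type $\vartheta$ with law $\pi$, a $d$-dimensional Brownian motion $W$, and two uniform variables $\zeta^C,\zeta^S$ on $[0,1]$. The last two are the players' private randomization devices.

\subsection{Notations}
\begin{itemize}
\item $\bfC^d$ is the space of continuous paths $[0,T]\to\R^d$, with coordinate filtration $(\mathcal C_t)$.
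\item $\mcU$ is the set of $U$-valued processes that are progressively measurable for the augmented filtration generated by $\vartheta$, $\zeta^C$ and $W$. Both $\vartheta$ and $\zeta^C$ are known at time $0$.
\item $\mcT^F$ is the set of feedback stopping rules, that is, of $(\mathcal C_t)$-stopping times $\bfC^d\to[0,T]$.
\item $\mcT^R\supset\mcT^F$ is the set of randomized rules, that is, of maps $\tau:\bfC^d\times[0,1]\to[0,T]$ with $\{\tau\le t\}\in\mathcal C_t\otimes\mathcal B([0,1])$ for all $t$. In \eqref{eq:J}, $\tau$ stands for $\tau(X^u,\zeta^S)$.
\end{itemize}
Equilibria are understood in $\mcU\times\mcT^R$. The constant $C$ may change from line to line.

\subsection{Assumptions}
\begin{ass}\label{ass}
The coefficients $a,\sigma,f^i,\psi^i$ are bounded, jointly measurable and non-anticipative in the path. In addition:
\begin{enumerate}[i)]
\item $a$ and $\sigma$ are Lipschitz in the path for the supremum norm, uniformly in the other variables;
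\item $\sigma$ is a symmetric $d\times d$ matrix whose eigenvalues are bounded below by a positive constant;
\item $a$ and $f^i$ are continuous in the control, and $\psi^i$ is continuous in time.
\end{enumerate}
\end{ass}

\subsection{Preliminary estimates}
Let $\Q$ be the product of $\pi$ and Wiener measure on $\Theta\times\bfC^d$. Denote the coordinates by $(\theta,Y)$ and use the filtration that they generate. Let $X=X(\theta,Y)$ be the strong solution of $dX=\sigma(t,X,\theta)dY$ with $X_0=x_0$. For $v\in U$ put
\[
h_t(v):=(\sigma^{-1}a)(t,X,\theta,v),\qquad f^i_t(v):=f^i(t,X,\theta,v),\qquad \psi^i_t:=\psi^i(t,X,\theta).
\]
A \emph{behavioral control} is a predictable process $\alpha$ with values in the probability measures on $U$. We extend $h$ and $f^i$ linearly to such measures. With $\mathcal E$ denoting the stochastic exponential, set
\begin{align}\label{eq:Jb}
L^\alpha:=\mathcal E\Big(\int h_t(\alpha_t)\cdot dY_t\Big)_T,\qquad
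J^i(\alpha,\tau):=\E^\Q\Big[L^\alpha\Big(\psi^i_\tau+\int_0^\tau f^i_t(\alpha_t)dt\Big)\Big].
\end{align}
Here $\tau=\tau(X,\zeta^S)$, and $\zeta^S$ is integrated out. We write $\E^\alpha$ for expectation under $L^\alpha\Q$.

\begin{lem}\label{lem:beh}
\begin{enumerate}[i)]
\item For predictable $h$ obeying a fixed bound, $\mathcal E(\int h\cdot dY)_T$ and its reciprocal are bounded in every $L^p(\Q)$, $p<\infty$. On this set, $h\mapsto\mathcal E(\int h\cdot dY)_T$ is uniformly continuous from $L^2(dt\otimes\Q)$ to $L^p(\Q)$.
\item For each $u\in\mcU$ there is a behavioral control $\alpha$ with $J^i(u,\cdot)=J^i(\alpha,\cdot)$ for $i=C,S$.
\item For each behavioral control $\alpha$ there are $u^n\in\mcU$ with $J^i(u^n,\cdot)\to J^i(\alpha,\cdot)$ uniformly on $\mcT^R$ for $i=C,S$.
\end{enumerate}
\end{lem}
\begin{proof}
The moment bounds in i) are standard. The continuity follows from them, since the logarithm of the exponential is Lipschitz in $h$ as a map into $L^2(\Q)$.

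For ii), let $Y^u:=W+\int(\sigma^{-1}a)(t,X^u,\vartheta,u_t)dt$. By Girsanov's theorem and pathwise uniqueness, $X^u=X(\vartheta,Y^u)$. Let $\alpha_t$ be a predictable version of the conditional law of $u_t$ given $(\vartheta,Y^u_{\cdot\wedge t})$. The innovation $Y^u-\int h_t(\alpha_t)dt$ is a Brownian motion in the filtration of $(\vartheta,Y^u)$, by L\'evy's characterization. Hence $(\vartheta,Y^u)$ has law $L^\alpha\Q$. The running rewards agree by conditioning, because $\{t<\tau\}$ is determined by $(\vartheta,Y^u_{\cdot\wedge t},\zeta^S)$.

For iii), by i) and continuity in the control we may assume that $\alpha$ is carried by a finite subset of $U$ and is constant on the intervals of a deterministic grid. On a finer grid $(s_j)$, use $\zeta^C$ to draw a fresh action from $\alpha$ at each $s_j$, and hold it until $s_{j+1}$. This defines an element of $\mcU$ recursively. By Bayes' formula, its behavioral version on $(s_j,s_{j+1}]$ is $\alpha_t$ reweighted by the factors $\mathcal E(\int_{s_j}^\cdot h(v)\cdot dY)_t$. These tend to $1$ in measure as the mesh tends to zero, and i) applies.
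\end{proof}

Thus an $\eps$-Nash equilibrium in either formulation gives a $2\eps$-Nash equilibrium in the other, with the same stopping rule. From now on we use behavioral controls.

\section{Controller--stopper games with a hidden type}\label{sec:main}
Our two main results are the following.

\begin{thm}\label{thm:ex}
Let Assumption~\ref{ass} hold, and suppose that $\sigma(t,\bx,\theta)=\sigma_{c(\theta)}(t,\bx)$ for a measurable map $c:\Theta\to\N$. Then for every $\eps>0$ there is an $\eps$-Nash equilibrium $(u,\tau)$ in which $\tau$ belongs to $\mcT^F$ and takes finitely many values.
\end{thm}

\begin{thm}\label{thm:nonex}
Let $d=1$, $T=3$, $x_0=0$ and $U=[-1,1]$, and let $\pi$ be uniform on $\Theta=(\R^4/\Z^4)\times\{0,1,2\}$. There are $\eps_0>0$ and coefficients $a,\hat\sigma,f^i,\psi^i$ with the following properties. They depend on the path only through its current value, they are $C^\infty$ and bounded together with all their derivatives, and $|\hat\sigma|\le1/2$. For every $\lambda\in(0,1]$, the game with volatility $\sigma=1+\lambda\hat\sigma$ has no $\eps_0$-Nash equilibrium in $\mcU\times\mcT^R$.
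\end{thm}

\begin{rem}
The games in Theorem~\ref{thm:nonex} satisfy Assumption~\ref{ass}. By Theorem~\ref{thm:ex}, they acquire $\eps$-Nash equilibria for every $\eps>0$ if we set $\lambda=0$, or if we replace $\pi$ by any countably supported prior.
\end{rem}

We derive Theorem~\ref{thm:ex} from a statement about games with finitely valued data.

\begin{defn}
A \emph{grid game} is given by a finite control set $U_0$, a finite set of dates $\bbK\subset(0,T]$ containing $T$, and the following data on $(\Theta\times\bfC^d,\Q)$:
\begin{itemize}
\item bounded predictable processes $h(v)$ and $f^i(v)$, for $v\in U_0$;
\item for $t\in\bbK$, bounded rewards $\psi^i_t$ and an $\N$-valued \emph{signal} $o_t$, all functions of $(\theta,Y_{\cdot\wedge t})$.
\end{itemize}
A \emph{rule} $p$ is a family of measurable $\{0,1\}$-valued functions $p_t(Y_{\cdot\wedge t},(o_s)_{s\le t})$, $t\in\bbK$, with $p_T=1$. It stops at the first date at which $p_t=1$. The payoffs are given by \eqref{eq:Jb}.

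The game is \emph{finite} if $\Theta$ is finite and there is a grid $t_k=kT/n$ containing $\bbK$ with the following property. The processes $h,f^i$ are constant on each $(t_k,t_{k+1}]$. The list of their values there and of the data at $t_k$, for all types and controls, equals $d_k(Y_{t_1},\dots,Y_{t_k})$, where $d_k$ has finite range and is locally constant outside a Lebesgue-null set.
\end{defn}

For fixed $U_0$ and $\bbK$, the strategy sets do not depend on the data. Lemma~\ref{lem:beh}\,i) therefore gives the following stability property.
\begin{itemize}
\item[(S)] If the data $h,f^i,\psi^i$ of two grid games obey a common bound and are close in measure, and their signals agree with probability close to one, then their payoffs are close, uniformly over all strategies.
\end{itemize}

\begin{prop}\label{prop:fin}
Every finite grid game has an $\eps$-Nash equilibrium $(\alpha,p)$ for every $\eps>0$.
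\end{prop}

The proposition is proved in the next section.

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
We first identify the stopper's information. For $j\in c(\Theta)$, let $X^j(Y)$ solve $dX^j=\sigma_j(t,X^j)dY$ with $X^j_0=x_0$. Put
\[
o_t:=\min\{j:\ X^j(Y)=X\text{ on }[0,t]\}.
\]
The matrix $\sigma(t,X,\theta)$ is the positive square root of $d\langle X\rangle_t/dt$, so $Y=\int\sigma^{-1}dX$ is a non-anticipative functional of $X$. Hence so is $o_t$. Conversely, $X=X^{o_t}(Y)$ on $[0,t]$. Thus $X_{\cdot\wedge t}$ and $(Y_{\cdot\wedge t},o_t)$ generate the same $\sigma$-field up to $\Q$-null sets. With these signals, the rules of a grid game are exactly the $\bbK$-valued elements of $\mcT^F$, up to null sets.

A randomized deviation of the stopper is an average of non-randomized ones. Postponing a deviation to the next date of a fine dyadic grid $\bbK$ changes $J^S$ uniformly little, by the continuity of $\psi^S$ in time and Lemma~\ref{lem:beh}\,i). Likewise, projecting the controller's actions onto a fine finite net $U_0\subset U$ changes $J^C$ uniformly little. It therefore suffices to find approximate equilibria of the resulting grid game.

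Its data can be approximated in measure by adapted step data that depend on $\theta$ through a finite partition, and on $Y$ through indicators of rectangles in finitely many dyadic coordinates. By (S) we may pass to such data. Finally, merge the types in each cell of the partition. This is harmless, since a deviation that depends on the type within a cell is an average of deviations that do not. The resulting game is finite, and Proposition~\ref{prop:fin} applies.
\end{proof}

\section{Proof of Proposition~\ref{prop:fin}}\label{sec:proof}
Discretizing time does not suffice by itself. Against a rule that reads $Y$ on a grid, the controller can vary his drift between grid points. The path between those points then carries information, which the stopper can exploit. We proceed in three steps.
\begin{enumerate}
\item We set up a control problem whose cost bounds the gains from deviating.
\item We nearly annihilate this cost when $Y$ is replaced by a random walk.
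\item We show that the cost can be made almost as small for Brownian motion.
\end{enumerate}
Fix a finite grid game and $\eps>0$. In the Brownian model, $\E$ now denotes Wiener expectation.

\subsection{An auxiliary control problem}
A planner observes $Y$. At each $t_k$ she chooses a list of data $D_k$ in the range of $d_k$, and a vector $p_k\in\{0,1\}^\Theta$. We write $h_k,f^i_k,\psi^i_k$ for the entries of $D_k$. She will be penalized if $D=(D_0,\dots,D_n)$ differs from the true data $d(y)$, where $y:=(Y_{t_1},\dots,Y_{t_n})$ and $d(y):=(d_k(y_1,\dots,y_k))_{k\le n}$.

The signal histories in $D_0,\dots,D_k$ define a partition $\Pi_k$ of $\Theta$, which refines $\Pi_{k-1}$. We require $p_k$ to be constant on each cell $P\in\Pi_k$, with value $p^P_k$. We also require $p_k=0$ if $t_k\notin\bbK$, and $p_n=1$. Thus $p$ defines a rule. Put
\[
I^\theta_k:=\prod_{l\le k}(1-p^\theta_l),\qquad \nu^\theta(k):=\min\{l>k:p^\theta_l=1\},\qquad \mathcal K:=\{k<n:t_k\in\bbK\}.
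\]

On $(t_k,t_{k+1}]$ the planner chooses probability vectors $\alpha^\theta$ on $U_0$ and vectors $z^\theta,z^{l,\theta}\in\R^d$, for $\theta\in\Theta$ and $l\in\mathcal K$, subject to
\begin{align}\label{eq:IC}
\alpha^\theta\ \text{ maximizes }\ z^\theta\cdot h_k(\theta,\cdot)+I^\theta_kf^C_k(\theta,\cdot).
\end{align}
These controls must be \emph{simple}: adapted, finitely valued, and constant on the intervals of some deterministic partition. With $h^\theta:=h_k(\theta,\alpha^\theta)$, they drive the system
\begin{align}\label{eq:sys}
\begin{aligned}
d\ell^\theta&=h^\theta\cdot dY-\tfrac12|h^\theta|^2dt,& dF^\theta&=f^S_k(\theta,\alpha^\theta)dt,\\
dV^\theta&=z^\theta\cdot dY-\big(z^\theta\cdot h^\theta+I^\theta_kf^C_k(\theta,\alpha^\theta)\big)dt,\qquad& dM^{l,\theta}&=z^{l,\theta}\cdot dY.
\end{aligned}
\end{align}
Write $S=(x,w)$, with $x=(Y,\ell,F)$ and $w=(V,M)$. The component $x$ starts at zero, and the planner chooses a deterministic initial value for $w$.

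For large constants $K,K'$ and $k\in\mathcal K$, define
\begin{gather*}
R^\theta_l:=\pi(\theta)\big(e^{\ell^\theta_{t_l}}\wedge K\big)\big(\psi^S_l(\theta)+(-K)\vee(F^\theta_{t_l}\wedge K)\big)\quad(t_l\in\bbK),\qquad
\Delta^\theta_k:=R^\theta_k-R^\theta_{\nu^\theta(k)},\\
M^{k,P}:=\sum_{\theta\in P}M^{k,\theta}_{t_k},\qquad
\Psi_0:=\big(1-K'\dist(y,\{y':d(y')\ne D\})\big)^+,
\end{gather*}
where $\dist(y,\emptyset)=\infty$. The planner's cost is $\E[\Psi^2]$, with
\[
\Psi:=\Psi_0+\sum_\theta\big|V^\theta_T-\psi^C_{\nu^\theta(0)}(\theta)\big|
+\sum_{k\in\mathcal K}\sum_\theta\big|M^{k,\theta}_T-\Delta^\theta_k\big|
+\sum_{k\in\mathcal K}\sum_{P\in\Pi_k}\big((M^{k,P})^+-p^P_kM^{k,P}\big).
\]
All the terms are nonnegative. For fixed $(D,p)$, the function $\Psi$ is Lipschitz in $(S_{t_0},\dots,S_{t_n})$ and is at most $C(1+\sum_k|w_{t_k}|)$.

\begin{lem}\label{lem:ver}
There are $K$ and $\eta>0$, independent of $K'$, such that $(\alpha,p)$ is an $\eps$-Nash equilibrium whenever $\E[\Psi^2]\le\eta^2$.
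\end{lem}
\begin{proof}
Since $\Psi_0=1$ on $\{D\ne d(y)\}$, this event has probability at most $\eta^2$. By (S), we may work in the grid game whose data are the adapted variables $D_k$.

Let type $\theta$ use a behavioral control $\beta$. By \eqref{eq:IC}, the process $V^\theta$ plus his accumulated running reward is a supermartingale under the resulting law. It is a martingale if $\beta=\alpha^\theta$. Moreover, $V^\theta_T$ differs from his terminal reward by at most $\eta$ in $L^2$. By Lemma~\ref{lem:beh}\,i), he gains at most $C\eta$ by deviating.

The stopper's payoff is $\E\sum_\theta R^\theta_{\nu^\theta(0)}$, up to a truncation error of at most $C/K$ that is uniform over all strategies. For another rule $\tilde p$, backward telescoping gives the pathwise identity
\[
R^\theta_{\tilde\nu^\theta(0)}-R^\theta_{\nu^\theta(0)}=\sum_{k\in\mathcal K}\tilde I^\theta_{k-1}(\tilde p^\theta_k-p^\theta_k)\Delta^\theta_k .
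\]
The factor in front of $\Delta^\theta_k$ is known at $t_k$ and is constant on the cells of $\Pi_k$. In expectation we may replace $\Delta^\theta_k$ by $M^{k,\theta}_T$, at a total cost of at most $\eta$, and then by $M^{k,\theta}_{t_k}$. Since
\[
\tilde I^P_{k-1}(\tilde p^P_k-p^P_k)M^{k,P}\le(M^{k,P})^+-p^P_kM^{k,P},
\]
the stopper gains at most $2\eta+C/K$.
\end{proof}

We fix $K$ and $\eta$ as in the lemma.

\subsection{A solution on a finite tree}
Let $B_1,B_2,\dots$ be independent and uniform on the $d+1$ vertices of a simplex in $\R^d$, with mean zero and identity covariance (as in \cite{He}). The constant $1$ and the coordinates of $B_1$ form an orthonormal basis of the functions of $B_1$. Hence
\begin{align}\label{eq:rep}
g(B_1)=\E[g(B_1)]+\E[g(B_1)B_1]\cdot B_1\quad\text{for every }g.
\end{align}
Divide each $(t_k,t_{k+1}]$ into $N$ steps of length $\delta=T/(nN)$. By the \emph{Euler scheme} we mean \eqref{eq:sys} with $dt$ replaced by $\delta$ and $dY$ by $\sqrt\delta B_{j+1}$. We write $\E_j$ for conditional expectation at step $j$.

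\begin{lem}\label{lem:tree}
For all large $N$ there are an adapted process $(S_j)_{j\le nN}$ and admissible choices $(D,p,\alpha,z)$, in a filtration in which each $B_{j+1}$ is independent of the past, such that $D=d(y)$, $\Psi=\Psi_0$, and:
\begin{enumerate}[i)]
\item $S$ follows the Euler scheme, except at the last step of each interval $(t_k,t_{k+1}]$;
\item at those last steps, $|x_{j+1}-x_j|+|\E_j[S_{j+1}-S_j]|\le C\sqrt\delta$;
\item $|w_j|\le C$ for all $j$.
\end{enumerate}
The constant $C$ does not depend on $N$.
\end{lem}
\begin{proof}
Take $D=d(y)$, evaluated along the walk. The unknowns are a mixed action $\alpha^\theta_j$ for each type at each node $(B_1,\dots,B_j)$, and a probability $\bar p^P_k$ for each cell at each node of depth $kN$, $k\in\mathcal K$. Set $\bar p_n=1$, and $\bar p_k=0$ for the remaining $k$. The unknowns range over a compact convex set of finite dimension.

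Given the unknowns, define $x$ by the Euler scheme. At step $kN$, let $p^P_k$ be the outcome of a fresh coin with success probability $\bar p^P_k$, and include the coins in the filtration. This defines $\Delta^\theta_k$, and we put $M^{k,\theta}_j:=\E_j[\Delta^\theta_k]$. The variable $\Delta^\theta_k$ involves only the walk and the coins tossed after step $kN$. So $M^{k,P}$ is a function of the node alone.

Define the controller's value, given that the game has not stopped, backwards by
\[
v^\theta_j:=\E_j\big[(1+\sqrt\delta\,h^\theta_j\cdot B_{j+1})\tilde v^\theta_{j+1}\big]+\delta f^C_k(\theta,\alpha^\theta_j),\qquad kN\le j<(k+1)N.
\]
Here $\tilde v_j=v_j$, except that $\tilde v^\theta_{kN}:=\bar p^\theta_k\psi^C_k(\theta)+(1-\bar p^\theta_k)v^\theta_{kN}$ when $t_k\in\bbK$. Put $\bar z^\theta_j:=\delta^{-1/2}\E_j[\tilde v^\theta_{j+1}B_{j+1}]$.

Both $\bar z$ and $M^{k,P}$ are continuous in the unknowns. By Kakutani's theorem we can therefore choose the unknowns so that, at every node,
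\[
\alpha^\theta_j\text{ maximizes }\bar z^\theta_j\cdot h_k(\theta,\cdot)+f^C_k(\theta,\cdot),\qquad
\bar p^P_k\text{ maximizes }r\mapsto rM^{k,P}\text{ on }[0,1].
\]
Let $V^\theta_j=v^\theta_j$ as long as type $\theta$ has not been stopped, and let $V^\theta_j=\psi^C_{\nu^\theta(0)}(\theta)$ from the stopping date on. Let $z^\theta_j=I^\theta_k\bar z^\theta_j$. Then \eqref{eq:IC} holds, and every term of $\Psi$ other than $\Psi_0$ vanishes almost surely.

At steps without coins, \eqref{eq:rep} gives the Euler scheme for $V$, and it supplies vectors $z^{k,\theta}$ that give the scheme for $M$. This proves i). For large $N$ the weights $1+\sqrt\delta\,h\cdot B$ are nonnegative with mean one, so $v$ is bounded uniformly in $N$. The $\Delta^\theta_k$ are bounded as well, which proves iii). Finally, $M$ is a martingale and $|\E_j[V_{j+1}-V_j]|\le C\delta(1+|\bar z_j|)\le C\sqrt\delta$, which proves ii).
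\end{proof}

\subsection{From the tree to Brownian motion}
The controls $z$ on the tree may be of order $\delta^{-1/2}$, so a central limit argument alone does not apply. The next lemma handles the large steps by convexity.

Consider states $s=(x,w)$ and a set $\mcA$ of pairs $(\mu,\Sigma)$, each consisting of a drift vector and a diffusion matrix. Let $z$ denote the $w$-rows of $\Sigma$. Assume that
\begin{align}\label{eq:A}
\text{the $x$-rows of $\mu$ and $\Sigma$ are bounded by $C_0$,}\qquad |\mu|\le C_0(1+|z|),\qquad\text{every matrix $z$ occurs in $\mcA$.}
\end{align}
For fixed $(D_l,p_l)_{l\le k}$, the pairs given by \eqref{eq:IC}--\eqref{eq:sys} satisfy \eqref{eq:A}. With $T_0:=T/n$, put
\[
\mcS\varphi(s):=\inf\E\,\varphi\Big(s+\int_0^{T_0}\mu_t\,dt+\int_0^{T_0}\Sigma_t\,dY_t\Big),
\]
where the infimum is over simple $\mcA$-valued controls.

\begin{lem}\label{lem:transfer}
Let $\varphi\ge0$ be such that $\sqrt\varphi$ is $C_0$-Lipschitz and at most $C_0(1+|w|)$. Let $(S_j)_{j\le N}$ be adapted, with $S_0=s$ and $|w_j|\le C_0$. Suppose that
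\[
S_{j+1}=S_j+\delta\mu_j+\sqrt\delta\,\Sigma_jB_{j+1},\qquad j\le N-2,
\]
where $(\mu_j,\Sigma_j)\in\mcA$ is adapted and $B_{j+1}$ is independent of the past. Suppose also that the last step satisfies the bound in Lemma~\ref{lem:tree}\,ii) with constant $C_0$. Then
\[
\mcS\varphi(s)\le\E\,\varphi(S_N)+\omega_N,
\]
where $\omega_N\to0$ depends only on $C_0$, $T_0$ and the dimensions.
\end{lem}
\begin{proof}
For $j<N$, let $v_j$ be defined as $\mcS\varphi$ but with horizon $(N-j)\delta$, and set $v_N:=v_{N-1}$. These functions have three properties.

\emph{(a) Regularity.} By Minkowski's inequality, $\sqrt{v_j}$ is $C_0$-Lipschitz. Using a constant control with $z=0$ gives $v_j\le C(1+|w|^2)$ and $v_N\le\varphi+C\sqrt\delta(1+|w|)$.

\emph{(b) Dynamic programming.} For $j\le N-2$ and $(\mu,\Sigma)\in\mcA$,
\[
v_j(s)\le\E\,v_{j+1}(s+\delta\mu+\Sigma Y_\delta).
\]
To see this, cover a large ball by finitely many small cells. After time $\delta$, use on each cell a control that is nearly optimal at one of its points. Outside the ball, use a constant control with $z=0$. By (a) the error is arbitrarily small.

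\emph{(c) Convexity in $w$.} Fix $e=(0,w')$ and simple controls that are nearly optimal from $s+e$ and $s-e$. By martingale representation and density, there is a simple scalar process $\phi$ on $[0,1]$ such that $\int_0^1\phi\,dY^1$ is as close as we like to $\sgn Y^1_1$ in $L^2$. Transport $\phi$ to $[0,\gamma]$ by Brownian scaling, which multiplies it by $\gamma^{-1/2}$. On $[0,\gamma]$, use elements of $\mcA$ whose matrix $z$ has this process times $w'$ as first column, and zeros elsewhere. By \eqref{eq:A}, the drift and the increment of $x$ contribute $O(\sqrt\gamma)$ in $L^2$. So $S_\gamma$ is close in $L^2$ to $s+e\sgn Y^1_\gamma$. Continue with the corresponding nearly optimal control, cut off at the horizon. That control is bounded, so the cut costs $O(\sqrt\gamma)$. Letting $\gamma\to0$ and then removing the other errors gives $2v_j(s)\le v_j(s+e)+v_j(s-e)$. Since $v_j$ is continuous, it is convex in $w$.

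Let $g_j$ be the convolution of $v_j$ with a smooth probability density supported in the ball of radius $r\le1$. Then $g_j$ inherits (b) and (c), and $|g_j-v_j|\le Cr(1+|w|)$. Its derivatives up to order three are bounded by $C_r(1+|w|^2)$.

For $j\le N-2$ we have $\E|w_{j+1}|^2-\E|w_j|^2\ge\delta\,\E[|z_j|^2-C(1+|z_j|)]$. Summation gives
\begin{align}\label{eq:energy}
\E\sum_{j\le N-2}\delta|z_j|^2\le C.
\end{align}

Fix $R\ge1$ and $j\le N-2$. The vectors $Y_\delta$ and $\sqrt\delta B_{j+1}$ have the same first two moments. So on $\{|z_j|\le R\}$, property (b) and Taylor's formula give
\[
\E_j\,g_{j+1}(S_{j+1})\ge g_j(S_j)-C_{r,R}\,\delta^{3/2}.
\]
On $\{|z_j|>R\}$ we first apply (b) with $z=0$, which gives $g_j(S_j)\le g_{j+1}(S_j)+C_r\delta$. Since $D^2_{ww}g_{j+1}\ge0$ and $w$ is bounded, we also have
\begin{align}\label{eq:taylor}
g_{j+1}(S_{j+1})\ge g_{j+1}(S_j)+\nabla g_{j+1}(S_j)\cdot(S_{j+1}-S_j)-C_r|x_{j+1}-x_j|\,|S_{j+1}-S_j|.
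\end{align}
Hence $\E_j\,g_{j+1}(S_{j+1})\ge g_j(S_j)-C_r\delta(1+|z_j|)$. By \eqref{eq:energy}, these steps cost at most $C_r/R$ in total.

Inequality \eqref{eq:taylor} also holds at the last step, where $g_N=g_{N-1}$, and there it costs $C_r\sqrt\delta$. Summing over all steps and using (a), we obtain
\[
\mcS\varphi(s)=v_0(s)\le\E\,\varphi(S_N)+Cr+C_r/R+C_{r,R}\sqrt\delta .
\]
Choose $r$ small, then $R$ large, and then $N$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fin}]
When $D=d(y)$, the term $\Psi_0$ is a bounded function of $y$ that is continuous almost everywhere. As $K'\to\infty$, it tends to zero wherever $d$ is locally constant. By dominated convergence and the central limit theorem, we can fix $K'$ so that the trees of Lemma~\ref{lem:tree} satisfy $\E[\Psi^2]\le\eta^2/2$ for all large $N$.

Define functions $\varphi_k$ of $(D_l,p_l)_{l<k}$ and $(S_{t_0},\dots,S_{t_k})$ backwards by
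\[
\varphi_n:=\min_{(D_n,p_n)}\Psi^2,\qquad \varphi_k:=\min_{(D_k,p_k)}(\mcS\varphi_{k+1})(S_{t_k}).
\]
The minima are over the finitely many admissible choices. The operator $\mcS$ acts on the last state variable, with the set $\mcA$ determined by $(D_l,p_l)_{l\le k}$. As in (a) above, each $\sqrt{\varphi_k}$ is Lipschitz in the states and at most $C(1+\sum_{l\le k}|w_{t_l}|)$.

On the tree $w$ is bounded. So Lemma~\ref{lem:transfer} applies conditionally on each interval, with constants independent of $N$ and of the node. It gives $\varphi_0(S_0)\le\eta^2/2+n\omega_N<\eta^2$ for large $N$. Pasting nearly optimal choices on finitely many cells, as in (b), produces choices for the planner in the Brownian model with $\E[\Psi^2]\le\eta^2$. Lemma~\ref{lem:ver} completes the proof.
\end{proof}

\section{A smooth game without approximate equilibria}\label{sec:counter}
We now prove Theorem~\ref{thm:nonex}. We first construct a threshold equation on a torus that has no approximate measurable solution. We then build a game in which every approximate equilibrium would supply one. The notation of Section~\ref{sec:proof} is no longer in force.

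\subsection{A majority equation on the torus}
Identify $\R^4$ with the quaternions, and let $\bbT:=\R^4/\Z^4$, with points $\xi\in[0,1)^4$. Put
\[
m:=513,\qquad \mathsf p:=1+2\mathbf i,\qquad \mathsf q:=1+2\mathbf j,\qquad
g_j:=\mathsf p^j\mathsf q\,\mathsf p^{m-j},\qquad A_j\xi:=2^mg_j\xi\quad(1\le j\le m).
\]
Each $A_j$ is a nonsingular integer matrix, so it acts on $\bbT$ and preserves the uniform measure. Moreover, $A_j=\rho R_j$, where $\rho:=2^m5^{(m+1)/2}$ and $R_j$ is orthogonal. In this subsection $\xi$ is uniform on $\bbT$, and $V$ is independent of $\xi$ and uniform on the unit ball $\mathbb B\subset\R^4$.

\begin{lem}\label{lem:exp}
Let $E\subset\bbT\times\mathbb B$ have probability $D>0$, and suppose that each section $\{\xi:(\xi,v)\in E\}$ has measure at most $32D$. Then
\[
\Prob\big[(A_j\xi,R_jV)\in E\text{ for some }j\big]\ge\frac{mD}{4+32mD}.
\]
\end{lem}
\begin{proof}
We use two classical facts, and recall their proofs.

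First, $\mathsf p$ and $\mathsf q$ freely generate a free group (see \cite{LPS}). Indeed, a nontrivial relation would give a reduced word of length $l\ge1$ in $\mathsf p,\bar{\mathsf p},\mathsf q,\bar{\mathsf q}$ equal to an integer with square $5^l$. This word would vanish modulo $5$. Modulo $5$, the integer quaternions form the algebra of $2\times2$ matrices over $\mathbb F_5$, and the four letters have rank one. A product of rank-one matrices vanishes only if two consecutive factors have product zero. But in a reduced word such a product has real part $1$ or $-3$.

Second, on $\ell^2$ of a group, the sum of the left translations by $m$ free generators of a subgroup has norm at most $2\sqrt m$ (see \cite{AO}). It suffices to check this on the free subgroup itself. There, translation by a generator $g$ is the sum of two contractions. One has its range in the words beginning with $g$, and the other is supported on the words beginning with $g^{-1}$. By orthogonality, each of the two resulting sums has norm at most $\sqrt m$.

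Now let $\mathcal P\phi(\xi,v):=\sum_j\phi(A_j\xi,R_jv)$. The $j$th term moves the Fourier mode $\omega\in\Z^4\setminus\{0\}$ of $\phi$ to
\[
2^m\bar g_j\omega=2^m\bar{\mathsf p}^m\,(\bar{\mathsf p}^{-j}\bar{\mathsf q}\,\bar{\mathsf p}^{j})\,\omega,
\]
and it preserves the $L^2(\mathbb B)$-norm of the coefficient. The elements $\bar{\mathsf p}^{-j}\bar{\mathsf q}\,\bar{\mathsf p}^j$ freely generate a subgroup of the nonzero rational quaternions. Apply the second fact to the sequence of norms of the coefficients. With the triangle inequality, this gives $\|\mathcal P\phi\|_2\le2\sqrt m\|\phi\|_2$ whenever $\phi$ has mean zero in $\xi$ for each $v$.

Split $\ett_E$ into its mean in $\xi$ and the remainder. Their squared norms are at most $32D^2$ and $D$, and their images under $\mathcal P$ are orthogonal. Hence
\[
\E[\mathcal P\ett_E]=mD,\qquad \E[(\mathcal P\ett_E)^2]\le4mD+32m^2D^2.
\]
The claim follows from the Cauchy--Schwarz inequality.
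\end{proof}

Let $G_1(\xi),\dots,G_m(\xi)\in\{-1,1\}$ encode the first $m$ binary digits of $\xi_1$. These are independent symmetric signs, and they are independent of $2^m\xi\bmod\Z^4$. For measurable $b:\bbT\to\{-1,1\}$ define
\[
\Phi b(\xi):=\sgn\sum_{j=1}^mG_j(\xi)\,b(A_j\xi).
\]

\begin{lem}\label{lem:maj}
Every measurable $b:\bbT\to\{-1,1\}$ satisfies $\Prob[b\ne\Phi b]\ge1/(32m)$.
\end{lem}
\begin{proof}
Suppose not. Put $\mathsf d(h):=\Prob[b(\xi+h)\ne b(\xi)]$ and $D(r):=\E\,\mathsf d(rV)$. Translation is continuous in $L^1$, so $D(r)\to0$ as $r\to0$. We obtain a contradiction by proving
\begin{align}\label{eq:scales}
D(\rho^{-l})\ge\frac1{8m}\qquad\text{for all }l\ge0.
\end{align}

The function $\mathsf d$ is subadditive. Average the inequality $\mathsf d(h)\le\mathsf d(h/2+h')+\mathsf d(h/2-h')$ over $|h'|\le r/2$. This gives
\begin{align}\label{eq:sup}
\sup_{|h|\le r}\mathsf d(h)\le32D(r).
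\end{align}
By the symmetry of the $G_j$, the function $\Phi b$ has mean zero. So $\Prob[b=1]\in[1/4,3/4]$, and the average of $\mathsf d$ over $[-\frac12,\frac12]^4\subset\mathbb B$ is at least $3/8$. Then \eqref{eq:sup} gives \eqref{eq:scales} for $l=0$.

Next we claim that, for distinct $x,x'\in\{-1,1\}^m$,
\begin{align}\label{eq:sens}
\Prob\Big[\sgn\sum_jG_jx_j\ne\sgn\sum_jG_jx'_j\Big]\ge(2m)^{-1/2}.
\end{align}
If $x$ and $x'$ differ in $k$ places, the left side equals $\Prob[|S_k|>|S'_{m-k}|]$, where $S$ and $S'$ are independent simple random walks. For odd $k$ this is at least $\Prob[S_{m-k}=0]$. For even $k$ it is at least $\frac12\Prob[|S_{m-k}|=1]=\Prob[S_{m-k+1}=0]$. Both bounds are at least $\Prob[S_{m-1}=0]\ge(2m)^{-1/2}$.

Now let $r\le1/\rho$ and assume that $D(\rho r)\ge1/(8m)$. Put
\[
x_j:=b(A_j\xi),\qquad x'_j:=b(A_j(\xi+rV))=b(A_j\xi+\rho rR_jV).
\]
By \eqref{eq:sup}, Lemma~\ref{lem:exp} applies to $E=\{(\xi,v):b(\xi+\rho rv)\ne b(\xi)\}$. It gives $\Prob[x\ne x']\ge1/64$. The pair $(x,x')$ is independent of $(G_j(\xi))_j$. Also, the first $m$ digits of $\xi_1$ and of $\xi_1+rV_1$ differ with probability at most $2^mr\le1/(16m)$. By \eqref{eq:sens},
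\[
D(r)\ge\frac1{64\sqrt{2m}}-\frac1{16m}-2\,\Prob[b\ne\Phi b]\ge\frac1{4m}-\frac1{16m}-\frac1{16m}=\frac1{8m},
\]
where we used $m\ge512$. This proves \eqref{eq:scales} by induction.
\end{proof}

The next lemma allows values in $[-1,1]$ and makes the coefficients smooth. We set $\sgn0:=1$.

\begin{lem}\label{lem:regret}
There are smooth functions $H_0,\dots,H_m:\bbT\to[-1,1]$ and $r_*>0$ with the following property. For measurable $\alpha^1,\alpha^2:\bbT\to[-1,1]$, put
\[
Z^1:=H_0+\sum_{j=1}^mH_j\cdot(\alpha^2\circ A_j),\qquad Z^2:=\alpha^1.
\]
Then $\mathcal R:=\sum_{i=1,2}\int_\bbT(|Z^i|-\alpha^iZ^i)\,d\xi\ge r_*$.
\end{lem}
\begin{proof}
First take $H_j=G_j$ for $0\le j\le m$, where $G_0(\xi):=2\xi_2-1$. Let $\eta:=2^{-m}$, suppose that $\mathcal R\le\eta^2$, and put $b:=\sgn Z^1$.

Given $\xi_1$ and $2^m\xi\bmod\Z^4$, the difference $Z^1-G_0$ is fixed, while $G_0$ is uniform on $2^m$ points with spacing $2\eta$. Hence $\Prob[|Z^1|\le\eta]\le2\eta$. Since $|Z^1|-\alpha^1Z^1=|Z^1|\,|b-\alpha^1|$, we get $\|\alpha^1-b\|_1\le5\eta$. It follows that
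\[
\|\alpha^2-b\|_1=\int(1-b\alpha^2)\le\int(|\alpha^1|-\alpha^1\alpha^2)+2\|\alpha^1-b\|_1\le11\eta .
\]
Therefore $\tilde Z:=G_0+\sum_{j\ge1}G_j\cdot(b\circ A_j)$ satisfies $\|\tilde Z-Z^1\|_1\le11m\eta$. The sum over $j\ge1$ is an odd integer. So $\sgn\tilde Z=\Phi b$ almost everywhere, and $|\tilde Z|\ge1-|G_0|$, which is uniform on $[0,1]$. For every $s>0$ we obtain
\[
\Prob[b\ne\Phi b]\le s+11m\eta/s.
\]
The choice $s=\sqrt{11m\eta}$ contradicts Lemma~\ref{lem:maj}. Thus $\mathcal R>\eta^2$ for all $\alpha^1,\alpha^2$.

Replacing the $G_j$ by mollifications $H_j$ changes $\mathcal R$ by at most $2\sum_j\|H_j-G_j\|_1$. We may therefore take $r_*=\eta^2/2$.
\end{proof}

\subsection{Construction of the game}
The controller acts during $[0,1]$. Shortly before the horizon, the position of the state selects one of $m+1$ \emph{channels}, and the volatility reveals a function of the type attached to that channel. The stopper then reports a posterior mean through her choice of stopping time.

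Write $\theta=(\xi,i)\in\bbT\times\{0,1,2\}$. Types with $i=0$ are passive. In channel $j\in\{0,\dots,m\}$, the report will reflect the behavior of the types with $i=3-r_j$ and will be paid to the types with $i=r_j$. Here $r_0:=2$ and $r_j:=1$ for $j\ge1$. Let $A_0$ be the identity, and define
\[
\gamma_j(\theta):=\begin{cases}A_j\xi,&i=r_j,\\ \xi,&i\ne r_j,\end{cases}\qquad\qquad
b_j(\theta):=\begin{cases}0,&i=0,\\ 1/2,&i=r_j,\\ 1,&i=3-r_j.\end{cases}
\]
Also put $c_0(\theta):=\ett_{i=2}$, $c_j(\theta):=\ett_{i=1}H_j(\xi)$ for $j\ge1$, and $e(\theta):=\ett_{i=1}H_0(\xi)$.

The game has parameters $\kappa,\eta,\delta\in(0,1/4)$ and $n\in\N$. Let $t_*:=3-2\delta$, and choose smooth functions as follows.
\begin{itemize}
\item $\chi\ge0$ is supported in $(0,1)$ and satisfies $\int\chi^2=1$. It does not depend on the parameters.
\item $\phi_j:\R\to[0,1]$ is periodic and vanishes outside $\{x:\lfloor nx\rfloor\equiv j\bmod(m+1)\}$. It equals $1$ at the points of this set with $\dist(nx,\Z)\ge\eta$.
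\item $k:[0,3]\times\bbT\to[-\frac12,\frac12]$ vanishes unless $t\in(t_*,t_*+\delta)$, and $\xi\mapsto k(\cdot,\xi)$ is injective. For instance, multiply eight bumps with disjoint supports by $\cos2\pi\xi_l$ and $\sin2\pi\xi_l$, $l\le4$, and add them.
\item $y:[0,3]\to[0,1]$ vanishes on $[0,t_*+\delta]$ and then increases strictly to $y(3)=1$.
\end{itemize}
The coefficients of the game are
\begin{align*}
a&:=\kappa\chi(t)\ett_{i\ne0}\,u,& \hat\sigma&:=\sum_j\phi_j(x)\,k(t,\gamma_j(\theta)),\\
f^C&:=\kappa^2\chi(t)^2e(\theta)\,u,& \psi^C&:=6(m+1)\,y(t)\sum_j\phi_j(x)c_j(\theta),\\
f^S&:=0,& \psi^S&:=\sum_j\phi_j(x)\big(2y(t)b_j(\theta)-y(t)^2\big).
\end{align*}
They have the regularity stated in Theorem~\ref{thm:nonex}.

\subsection{Proof of Theorem~\ref{thm:nonex}}
Fix $\lambda\in(0,1]$. All constants below, including those in the $O(\cdot)$ terms, depend only on $m$ and $\chi$. The coefficients are linear in $u$, so we identify a behavioral control with its mean in $[-1,1]$. Each density $L^\alpha$ is a function of $(\theta,Y_{\cdot\wedge1})$. Suppose that $(\alpha,\tau)$ is an $\eps$-Nash equilibrium.

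\medskip\noindent\emph{Step 1: freezing the channel.}
We have $X=Y$ on $[0,t_*]$. Put
\[
\mathsf j:=\lfloor nY_{t_*}\rfloor\bmod(m+1),\qquad
\tilde X_t:=Y_t+\lambda\int_{t_*}^{t\vee t_*}k(s,\gamma_{\mathsf j}(\theta))\,dY_s .
\]
Given $(\theta,Y_{\cdot\wedge1})$, the variable $Y_{t_*}$ is Gaussian with variance in $[1,2]$. For given $\eta$ we can therefore choose $n$ so that, conditionally on $(\theta,Y_{\cdot\wedge1})$, each value of $\mathsf j$ has probability within $\eta$ of $1/(m+1)$, and $\dist(nY_{t_*},\Z)\le2\eta$ has probability at most $5\eta$. We then choose $\delta$, independently of $\lambda$, so that $\sup_{t\ge t_*}|\tilde X_t-Y_{t_*}|\ge\eta/n$ has conditional probability at most $\eta$.

Outside these two events, $\phi_{\mathsf j}(\tilde X_t)=1$ for all $t\ge t_*$, and so $X=\tilde X$ by pathwise uniqueness. This happens with probability at least $1-6\eta$ under every control. Put $\hat y:=y(\tau(\tilde X,\zeta^S))$. For every behavioral control $\beta$ we get
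\begin{align}
J^S(\beta,\tau)&=\E^\beta[2\hat yb_{\mathsf j}-\hat y^2]+O(\eta),\label{eq:JS}\\
J^C(\beta,\tau)&=\E^\beta\Big[6(m+1)\hat yc_{\mathsf j}+\kappa^2\int_0^1\chi^2e\beta_t\,dt\Big]+O\big(\eta+\kappa^2\E^\beta|\hat y-\tfrac12|\big).\label{eq:JC}
\end{align}
The last error term accounts for stopping before time $1$, which forces $\hat y=0$. The same formulas hold for any other stopping rule.

\medskip\noindent\emph{Step 2: the stopper's best response.}
The quadratic variation of $\tilde X$ determines $k(\cdot,\gamma_{\mathsf j}(\theta))$. Hence $\tilde X$ generates the same $\sigma$-field as $(Y,\gamma_{\mathsf j}(\theta))$, up to null sets.

Write $L(\xi,i)$ for $L^\alpha$ as a function of the type. Let $L_j:=L(\gamma_j(\theta),3-r_j)$, and let $\bar L_j$ be the average of $L(\cdot,r_j)$ over the finite set $A_j^{-1}\{\gamma_j(\theta)\}$. Under $\Q$, the variable $\gamma_j(\theta)$ is uniform given $i$, and $L(\cdot,0)=1$. Bayes' formula gives $\E^\alpha[b_{\mathsf j}\,|\,\tilde X]=y^*_{\mathsf j}$, where
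\begin{align}\label{eq:post}
y^*_j:=\frac{L_j+\bar L_j/2}{1+L_j+\bar L_j}=\frac12+\frac{L_j-1}{2(1+L_j+\bar L_j)} .
\end{align}
The variable $y^*_{\mathsf j}$ is determined by $\tilde X$ on $[0,t_*+\delta]$. So there is a feedback rule that, applied to $\tilde X$, stops when $y(t)=y^*_{\mathsf j}$. Comparing $\tau$ with this rule in \eqref{eq:JS} yields
\[
\E^\alpha[(\hat y-y^*_{\mathsf j})^2]\le\eps+C\eta.
\]
By Lemma~\ref{lem:beh}\,i) and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:close}
\E^\beta|\hat y-y^*_{\mathsf j}|\le C\sqrt{\eps+\eta}\qquad\text{for every }\beta.
\end{align}

\medskip\noindent\emph{Step 3: a profitable deviation for the controller.}
Put $N^\beta(\theta):=\ett_{i\ne0}\int_0^1\chi\beta_t(\theta)\,dY_t$. In $L^4(\Q)$ we have $L^\beta=1+\kappa N^\beta+O(\kappa^2)$, uniformly in $\beta$. The maps $A_j$ preserve the uniform measure, so $L_j-1$ and $\bar L_j-1$ are $O(\kappa)$ in $L^4(\Q)$. The last denominator in \eqref{eq:post} is at least $2$. Therefore
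\begin{align}\label{eq:lin}
y^*_j=\tfrac12+\tfrac\kappa6N^\alpha(\gamma_j(\theta),3-r_j)+O(\kappa^2)\qquad\text{in }L^2(\Q).
\end{align}
Each $y^*_j$ is a function of $(\theta,Y_{\cdot\wedge1})$, given which $\mathsf j$ is nearly uniform. So \eqref{eq:JC}, \eqref{eq:close} and \eqref{eq:lin} give
\[
J^C(\beta,\tau)=\E^\beta\Big[6\sum_jc_jy^*_j+\kappa^2\int_0^1\chi^2e\beta_t\,dt\Big]+O\big(\kappa^3+\sqrt{\eps+\eta}\big).
\]
Subtract the same formula for $\alpha$. The constant $\frac12$ in \eqref{eq:lin} drops out, because $L^\beta-L^\alpha$ has mean zero given $\theta$. It\^o's isometry then yields
\[
J^C(\beta,\tau)-J^C(\alpha,\tau)=\kappa^2\,\E^\Q\int_0^1\chi^2(\beta_t-\alpha_t)Z_t\,dt+O\big(\kappa^3+\sqrt{\eps+\eta}\big),
\]
where
\[
Z_t(\theta):=e(\theta)+\sum_{j=0}^mc_j(\theta)\,\alpha_t(\gamma_j(\theta),3-r_j).
\]

Fix $t$ and the path of $Y$. Then $Z_t(\cdot,0)=0$, while $Z_t(\cdot,1)$ and $Z_t(\cdot,2)$ are the functions $Z^1$ and $Z^2$ of Lemma~\ref{lem:regret} for $\alpha^i=\alpha_t(\cdot,i)$. The process $\beta:=\sgn Z$ is a behavioral control. Applying the lemma for each $(t,Y)$ and using the equilibrium property, we obtain
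\[
\eps\ge J^C(\beta,\tau)-J^C(\alpha,\tau)\ge\kappa^2r_*/3-C\big(\kappa^3+\sqrt{\eps+\eta}\big).
\]
Choose $\kappa$ with $C\kappa\le r_*/6$. Then choose $\eps$ and $\eta$ with $\eps+C\sqrt{\eps+\eta}<\kappa^2r_*/6$, and finally $n$ and $\delta$ as in Step 1. The last display is then impossible. None of these choices depends on $\lambda$, $\alpha$ or $\tau$. By Lemma~\ref{lem:beh}, the theorem holds with $\eps_0=\eps/2$.\qed

\end{document}
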